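# Which Variables Should Be Branched in a Sum of Linear Ratios?

Claude

*Autonomous unpublished manuscript*

Branch-and-bound methods for minimizing a sum of $p$ linear ratios usually subdivide only a few outputs, such as the denominators. We ask how fast any polynomial-time lower bound can converge once this choice is made. Fix $p\ge2$, let the numerators and denominators be positive, and assume $\mathsf P\ne\mathsf{NP}$. For every choice of linear-fractional branching variables, we determine the optimal convergence order at every point satisfying a rank condition. The values that occur are exactly $0$, $1$, and $m/(m-1)$ with $m$ even and $2\le m\le p$. Denominators and ratios have order $1$, while numerators have order $2$. For outputs confined to a fixed positive box, we also find the optimal exponent for the number of nodes in rectangular branching on the denominators. A bound based on linear programs needs $O(\varepsilon^{-(p-1)}\log(1/\varepsilon))$ nodes. Unless $\mathsf{NP}=\mathsf{coNP}$, no polynomial-time bound and no choice of rectangles of polynomial encoding length improves the exponent $p-1$.

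## 1. Introduction

We study the linear fractional program

$$(\mathrm{LFP}):\qquad \min\ \sum_{i=1}^p \frac{g_i(x)}{h_i(x)}\quad\text{s.t. } x\in X,$$

where $X$ is a nonempty rational polytope and $g_i,h_i$ are affine functions with rational coefficients, positive on $X$. The number $p\ge2$ is fixed, and the dimension of $X$ is arbitrary.

A single ratio reduces to linear programming [2], but two ratios are NP-hard [3]. For fixed $p$ there are approximation schemes [4] and many methods that search a space of outputs. Falk and Palocsay [5] and Kuno [6] work with the values of the ratios. Zhang and Gao [7] subdivide a space of dimension $p-1$. More recent algorithms appear in [8, 9]. Huang, Gao, Zhang, and Liu [1] introduce both numerators and denominators as variables but never subdivide the numerator intervals. Their Theorem 2 bounds the relaxation error by a constant times the width of the denominator interval. This raises a question: is the first-order error a weakness of their relaxation, or is it forced by the variables they chose to branch?

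The order matters because it governs the clustering of nodes near minimizers [10, 11]. Kannan and Barton [12] analyze the orders of particular full-space and reduced-space schemes. Kreinovich [13] proves that enclosing the range of a polynomial in arbitrarily many variables, on a box of width $\delta$, is NP-hard at accuracy $c\delta^2$ for small $c$. These are the closest results that we know. They do not determine the best order over all efficient bounds for given branching variables.

In this paper, we determine that order at regular points, assuming $\mathsf P\ne\mathsf{NP}$ (Theorems 1 and 2). It depends on how closely a line with constant branching variables can touch a level set of the objective. In particular, the first order in [1] cannot be improved.

The number of nodes in [1] can nevertheless be improved. Its worst case is $\Theta(\varepsilon^{-p})$, whereas the same branching rule with another bound needs $O(\varepsilon^{-(p-1)}\log(1/\varepsilon))$ nodes, with constants depending on the output ranges (Theorem 4). If $\mathsf{NP}\ne\mathsf{coNP}$, this exponent is optimal over all polynomial-time bounds and all subdivisions of the denominator space into rectangles of polynomial encoding length (Theorem 3).

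Section 2 gives the output-space formulation and two preparatory lemmas. Section 3 treats bounding, branching, pruning, and the algorithm. Section 4 compares the results with [1], and Section 5 concludes.

## 2. Equivalent Problem and Preliminaries

Write $u=(y,z)\in(0,\infty)^{2p}$, $r_i=y_i/z_i$, and $\varphi(u)=\sum_i r_i$. Problem (LFP) is equivalent to

$$(\mathrm{EP}):\qquad \varphi^*(P)=\min_{u\in P}\varphi(u),\qquad P=\{(g(x),h(x)):x\in X\}.$$

We call $P$ an *output polytope*. It is encoded by $X,g,h$. The letters $c,C$ denote positive constants, independent of $P$, that may change from line to line.

A *branching map* is a fixed map $\pi=(\pi_1,\dots,\pi_k)$ whose components are quotients of affine functions of $u$ with rational coefficients. Their denominators are assumed positive near the point considered. The *width* of $P$ is $\max_{u,u'\in P}|\pi(u)-\pi(u')|_\infty$. Restricting $\pi$ to a rational box with edges at most $\delta$ gives a node that is either empty or an output polytope of width at most $\delta$.

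**Definition 1.** An order $\omega>0$ is *attainable* at $u^0$ if there are a neighbourhood $N$ of $u^0$, a constant $C$, and a deterministic polynomial-time algorithm with the following property. Given a rational $\delta\in(0,1]$ and an output polytope $P\subset N$ of width at most $\delta$, it returns $L$ with

$$\varphi^*(P)-C\delta^\omega\le L\le\varphi^*(P).$$

The *optimal order* is the supremum of the attainable orders, or $0$ if there are none.

The algorithm sees the whole node, so it may use cuts, lifted relaxations, or range reduction. An order attainable at every point of a compact box is attainable on the whole box: cut the box by a fixed fine grid and take the smallest bound.

Let $D_u$ and $H_u$ be the first and second derivatives of $\varphi$ at $u$. A direction $v=(v^y,v^z)$ has linear coordinates $q_i=(v_i^y-r_iv_i^z)/z_i$ and $\kappa_i=v^z_i/z_i$. Direct calculation gives

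$$\varphi(u+tv)-\varphi(u)=\sum_i\frac{q_it}{1+\kappa_it},\qquad D_uv=\sum_iq_i,\qquad H_u(v,v)=-2\sum_iq_i\kappa_i. \tag{1}$$

We call $v$ *radial* if it is a multiple of $u$, that is, if $q=0$ and all $\kappa_i$ are equal. The *contact order* of $v$ is the order of vanishing at $t=0$ of the first expression in (1).

**Lemma 1.** *A contact order is infinite or at most $p$, and is unchanged by adding a radial direction. If $v$ is not radial, some $w$ satisfies $D_uw=0$ and $H_u(v,w)=-1$.*

*Proof.* Over a common denominator, the first sum in (1) has a numerator of degree at most $p$. Homogeneity gives $\varphi(u+t(v+\lambda u))=\varphi(u+\frac{t}{1+\lambda t}v)$. Finally, if $w$ has coordinates $(q',\kappa')$, then $H_u(v,w)=-\sum_i(q_i\kappa_i'+q_i'\kappa_i)$. This vanishes for all $w$ with $\sum_iq_i'=0$ only when $v$ is radial. □

Put $K(u)=\ker d\pi(u)$. If $\beta_j$ is the denominator of $\pi_j$, then

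$$\pi_j(u+v)-\pi_j(u)=\frac{\beta_j(u)}{\beta_j(u+v)}\,d\pi_j(u)v. \tag{2}$$

Thus the fibre of $\pi$ through $u$ is locally $u+K(u)$, and $K$ is constant along it.

**Definition 2.**

(i) A point $u$ is a *peak* if some $v\in K(u)$ has $D_uv=0$ and $H_u(v,v)<0$.

(ii) The number $m(u)$ is the maximum of $2$ and the contact orders of the nonradial directions in $K(u)$.

(iii) A point $u$ is *regular* if $D_u,d\pi_1(u),\dots,d\pi_k(u)$ are linearly independent, and either $u\notin K(u)$ or $\pi$ is homogeneous of degree zero.

Our hardness proofs use a variant of the constructions of Pardalos and Vavasis [14] and Matsui [3]. All formulas have three literals per clause and no repeated clauses.

**Lemma 2.** *From a 3-CNF formula $F$ with $\nu$ variables, one can construct in polynomial time a nonempty set $Q_F\subset[0,1]^2$, given as a linear image of a polytope, with the following property. The minimum of $s-t^2$ over $(t,s)\in Q_F$ is $0$ if $F$ is satisfiable, and is at least $\gamma=64^{-\nu-1}$ otherwise.*

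*Proof.* Take $x\in[0,1]^\nu$ such that the literal values in each clause sum to at least $1$. The point with all $x_i=1/2$ qualifies. For $i<j$, require $\max\{0,x_i+x_j-1\}\le x_{ij}\le1$. Set

$$t=\sum_i8^{-i}x_i,\qquad s=\sum_i64^{-i}x_i+2\sum_{i<j}8^{-i-j}x_{ij}.$$

Since $x_{ij}-x_ix_j\ge-\min\{x_i,1-x_i\}\ge-2x_i(1-x_i)$, we obtain

$$s-t^2\ge\frac37\sum_i64^{-i}x_i(1-x_i).$$

A satisfying assignment with $x_{ij}=x_ix_j$ gives $s=t^2$. If no $x_i$ lies in $[1/3,2/3]$, then rounding $x$ satisfies $F$. For unsatisfiable $F$ we therefore have $s-t^2\ge\frac2{21}64^{-\nu}\ge\gamma$. □

## 3. Branch-and-Bound Algorithms

### 3.1. Bounding

We first show that, away from peaks, a gradient cut can discard only slightly better points. Step 1 below is a form of the second-order criterion for pseudoconvexity [15]. We read $m/(m-1)$ as $1$ when $m=\infty$.

**Lemma 3.** *Let $u^0$ be regular and have a neighbourhood without peaks. Then $m=m(u^0)$ is even or infinite. Moreover, for $u,u'$ near $u^0$ and $0<\delta\le1$, the conditions $|\pi(u')-\pi(u)|_\infty\le\delta$ and $D_u(u'-u)\ge0$ imply*

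$$\varphi(u')\ge\varphi(u)-C\delta^{m/(m-1)}. \tag{3}$$

*Proof.* In Steps 1–3 assume $u^0\notin K(u^0)$, and let $B$ be a sufficiently small ball about $u^0$.

*Step 1.* Let $u,u+v\in B$, with $v\in K(u)$ and $D_uv\ge0$. We claim that $\varphi(u+tv)$ is nondecreasing on $[0,1]$.

Suppose that its derivative is negative at $t_1$. By regularity there is $e\in K(u)$ with $D_ue=1$ and $|e|\le C$. Put $G(t,\lambda)=\varphi(u+t(v+\lambda e))$. For small $\lambda>0$,

$$G_t(0,\lambda)>0>G_t(t_1,\lambda),\qquad G_{t\lambda}=1+O(|v|+\lambda)>0.$$

The zero set of $G_t$ is therefore a smooth curve. Sard's theorem, applied to its projection on the $\lambda$-axis, gives arbitrarily small $\lambda>0$ for which all zeros of $G_t(\cdot,\lambda)$ are simple. The maximum of $G(\cdot,\lambda)$ on $[0,t_1]$ is then interior and nondegenerate. It is a peak, which is a contradiction.

Applying the claim to small multiples of $\pm v$ at $u^0$ excludes odd contact orders greater than $1$.

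*Step 2.* Suppose $m<\infty$. For a unit vector $\hat v\in K(u)$, let $T$ be the Taylor polynomial of degree $m$ of $\varphi(u+t\hat v)-\varphi(u)$. At $u=u^0$ it is nonzero for every $\hat v$. By compactness, it has a coefficient of modulus at least $c$ whenever $u\in B$.

Equivalence of norms on polynomials gives $\max_{[0,\ell]}|T|\ge c\ell^m$ for $\ell\le1$. The Taylor remainder is $O(\ell^{m+1})$. Under the hypotheses of Step 1, monotonicity now gives

$$\varphi(u+v)-\varphi(u)\ge c|v|^m. \tag{4}$$

For $m=\infty$, we use (4) with right side $0$.

*Step 3.* Let $u,u'$ lie in a smaller ball and satisfy the stated conditions. Let $e$ be the least-norm solution of

$$d\pi(u)e=d\pi(u)(u'-u),\qquad D_ue=0.$$

By (2) and regularity, $|e|\le C\min\{\delta,|u'-u|\}$. The vector $v=u'-u-e$ satisfies the hypotheses of Step 1. Hence

$$\varphi(u')=\varphi(u+v)+D_{u+v}e+O(\delta^2)\ge\varphi(u)+c|v|^m-C|v|\delta-C\delta^2.$$

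Minimizing over the bounded quantity $|v|$ proves (3).

*Step 4.* If $\pi$ is homogeneous, append the component $z_p$. The forms $D_{u^0}$ and $d\pi_j(u^0)$ vanish on $u^0$, while $dz_p$ does not. The new map is therefore regular and of the kind already treated. It has no new peaks, and it has the same $m$ by Lemma 1.

Replace $u'$ by $(z_p/z_p')u'$. This makes the two values of $z_p$ equal and preserves $\varphi(u')$ and $\pi(u')$. It also preserves the sign of $D_u(u'-u)$, since $D_uu=0$. Thus (3) follows. □

The next lemma gives the matching obstructions. Parts (i) and (ii) do not require regularity.

**Lemma 4.** *Assume $\mathsf P\ne\mathsf{NP}$. The optimal order at $u^0$ is*

*(i) at most $2$;*

*(ii) at most $\mu/(\mu-1)$, if $\mu\ge3$ is an integer and some nonradial $v\in K(u^0)$ has contact order at least $\mu$;*

*(iii) equal to $0$, if $u^0$ is regular and lies in the closure of the set of peaks.*

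*Proof.* Suppose that order $\omega$ is attained on an open rational box $N\ni u^0$. In each case we construct $u\in N$, positive integers $a,b$, and maps $A_\sigma(t,s)$ with $A_0\equiv u$ such that, uniformly on $[0,1]^2$ as $\sigma\to0$,

$$\varphi(A_\sigma)=\varphi(u)+\sigma^a\bigl(s-t^2+O(\sigma)\bigr),\qquad \pi(A_\sigma)=\pi(u)+O(\sigma^b). \tag{5}$$

The maps are affine in $(t,s)$ and polynomial in $\sigma$. The conditions imposed below on $u$ and the directions are semialgebraic over $\mathbb Q$. We may therefore choose these fixed data to be real algebraic, so that they can be approximated in polynomial time.

We first show that (5) forces $\omega\le a/b$. Given $F$, take $\sigma=2^{-M\nu}$ with $M$ a large constant. Round the coefficients of $A_\sigma$ to rationals within $\sigma^{a+b+1}$, and let $P\subset N$ be the image of $Q_F$. Run the algorithm with $\delta=C\sigma^b$. By (5), its answer determines $\min_{Q_F}(s-t^2)$ to within $O(\sigma+\sigma^{b\omega-a})$. If $b\omega>a$ and $M$ is large, this error is below $\gamma/3$. Lemma 2 then decides $F$ in polynomial time.

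(i) By (1), at any $u$ there are $v,e$ with $D_uv=0$, $H_u(v,v)=-2$, and $D_ue=1$. The map $A_\sigma=u+\sigma tv+\sigma^2se$ satisfies (5) with $a=2$ and $b=1$.

(ii) Choose $u\in N$ and a nonradial $v\in K(u)$ of contact order at least $\mu$. Take $w$ from Lemma 1 and $e$ with $D_ue=1$. For an integer $j\ge2$, put

$$\ell=\sigma^j,\qquad \eta=\sigma^{j(\mu-2)-1},\qquad A_\sigma=u+\ell t(v+\eta w)+\eta\ell^2se.$$

Expansion about $u+\ell tv$ gives

$$\varphi(A_\sigma)-\varphi(u)=\eta\ell^2(s-t^2)+O(\ell^\mu+\eta\ell^3+\eta^2\ell^2).$$

The remainder is $O(\sigma\eta\ell^2)$. By (2), $\pi(A_\sigma)-\pi(u)=O(\eta\ell)$. Thus (5) holds with $a=j\mu-1$ and $b=j(\mu-1)-1$. Let $j\to\infty$.

(iii) Take a peak $u\in N$ close enough to $u^0$ to be regular. Both vectors in (i) can then be chosen in $K(u)$. Hence (5) holds with $a=2$ and every $b$. □

**Theorem 1.** *Let $u^0$ be a regular point of a branching map.*

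*(i) If $u^0$ lies in the closure of the set of peaks, no positive order is attainable unless $\mathsf P=\mathsf{NP}$.*

*(ii) Otherwise, $m=m(u^0)$ is infinite or an even integer at most $p$. The order $m/(m-1)$ is attainable, and no higher order is attainable unless $\mathsf P=\mathsf{NP}$.*

*Proof.* By Lemmas 1, 3, and 4, it remains only to attain $\omega=m/(m-1)$.

Compute the affine hull of $P$ by linear programming, and run the central-cut ellipsoid method [16, Section 3.2] in that hull. At a centre outside $P$, cut with a separating inequality found by linear programming. At a centre $u\in P$, record $u$ and keep the half-space $D_u(u'-u)\le0$. If this linear function vanishes on the hull, stop, because (3) then applies with $u'$ a minimizer.

Otherwise, let $u^*$ be a minimizer and put $P'=u^*+\delta^2(P-u^*)\subset P$. The logarithm of the reciprocal of its relative volume is polynomially bounded in the input length. After polynomially many steps, the ellipsoid has smaller volume than $P'$. Some $u'\in P'$ has then been cut off, necessarily at a recorded point $u$. By (3),

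$$\varphi(u)\le\varphi(u')+C\delta^\omega\le\varphi^*(P)+C'\delta^\omega.$$

Return the best recorded value minus a rational number between $C'\delta^\omega$ and $2C'\delta^\omega$. □

### 3.2. Branching

We now apply Theorem 1 to the usual branching variables.

**Corollary 1.** *Assume $\mathsf P\ne\mathsf{NP}$. At every positive point, the optimal order is*

*(i) $1$ for $(z_i)_{i\le p}$, $(1/z_i)_{i\le p}$, $(z_i/z_p)_{i<p}$, $(r_i)_{i<p}$, and $(r_i)_{i\le p}$;*

*(ii) $2$ for $(y_i)_{i\le p}$, $(y_i/z_p)_{i<p}$, and the full vector $(y,z)$.*

*At regular points, it is $0$ for every map with at most $p-2$ components, and belongs to $\{0,1,2\}$ for every affine map.*

*Proof.* The listed maps are regular everywhere, except for $(r_i)_{i\le p}$ and $(y,z)$.

(i) In each case, a direction in $K(u)$ with $D_uv=0$ has either equal $\kappa_i$ or $q=0$. By (1), $\varphi$ is constant along it, and nonradial directions of this kind exist. So there are no peaks, and $m=\infty$. For $(r_i)_{i\le p}$, use the bound for $(r_i)_{i<p}$ and Lemma 4(ii).

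(ii) For the numerators, $v\in K(u)$ means $q_i=-r_i\kappa_i$. Then $H_u(v,v)=2\sum_ir_i\kappa_i^2>0$ for $v\neq0$. For $(y_i/z_p)_{i<p}$, it means $q_i=-r_i(\kappa_i-\kappa_p)$ for $i<p$. If also $D_uv=0$, then

$$H_u(v,v)=2\sum_{i<p}r_i(\kappa_i-\kappa_p)^2,$$

which is positive unless $v$ is radial. In both cases there are no peaks, and $m=2$. For $(y,z)$, use the numerator bound and Lemma 4(i).

Next, $H_u$ is negative definite on the $(p-1)$-dimensional space $\{q=\kappa,\ \sum_iq_i=0\}$. If $k\le p-2$, this space meets $K(u)$ nontrivially, so every point is a peak.

Finally, let $\pi$ be affine, with no peaks near $u^0$, and let a nonradial $v\in K(u^0)$ have contact order above $2$. Since $K$ is constant, $u^0$ locally minimizes $u\mapsto H_u(v,v)$ subject to $D_uv=0$. The constraint gradient $H_{u^0}(v,\cdot)$ is nonzero. The $y_i$-components of the Lagrange condition read $2\kappa_i^2=\lambda\kappa_i$, so the $\kappa_i$ take at most one nonzero value. Together with $\sum_iq_i=\sum_iq_i\kappa_i=0$, this makes the first sum in (1) vanish identically. Hence $m=\infty$. □

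Linear-fractional maps also realize all the intermediate orders $4/3,6/5,\dots$ allowed by Theorem 1.

**Theorem 2.** *Assume $\mathsf P\ne\mathsf{NP}$. The set of optimal orders at regular points, over all branching maps, is exactly*

$$\{0,1\}\cup\Bigl\{\frac m{m-1}: m\text{ even},\ 2\le m\le p\Bigr\}.$$

*Proof.* For $\pi=z_1$, every point is regular and is a peak by (1), so order $0$ occurs. Corollary 1 gives $1$ and $2$. Now let $m\ge4$ be even with $m\le p$. Put $d=m-1$, $h=(m-2)/2$, and $\psi=\sum_{i\le d}y_i/z_i$. We construct a family of lines on which $\psi$ is convex, one of which has a flat point of order $m$.

*Step 1: the central line.* Solve the Vandermonde system

$$\sum_{i\le d}c_ii^j=0\quad(2\le j\le d),\qquad \sum_{i\le d}c_ii^m=1.$$

Every $c_i$ is nonzero, and so is $\sum_ic_ii$, since otherwise a nonsingular homogeneous Vandermonde system would force $c=0$. Fix a rational $\rho>\max_i|c_i|$. Let $\bar u+tv$ be the line $z_i=1+it$, $y_i=c_i+\rho z_i$. Then

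$$\psi(\bar u+tv)=\psi(\bar u)-t\sum_ic_ii+t^m+O(t^{m+1}). \tag{6}$$

For $w\in\mathbb R^{2d}$, define

$$W_w(t)=d\psi(\bar u+tv)w=\sum_i\left(\frac{w_i^y-\rho w_i^z}{1+it}-\frac{c_iw_i^z}{(1+it)^2}\right)=\sum_{l\ge0}w_{[l]}t^l.$$

For $w\ne0$, this is a nonzero rational function with numerator of degree at most $2d-1$. Thus $w_{[0]},\dots,w_{[2d-1]}$ are linear coordinates. By (6), $V=\{w_{[0]}=0\}$ is a complement of $v$.

*Step 2: a basis of $V$.* With derivatives taken at $\bar u$, write $H=d^2\psi$ and set

$$E_\tau=\{w\in V:w_{[l-1]}=\tau w_{[l]}\text{ for }2\le l\le h+2\},$$

$$H^\tau(w)=H(w,w)-2\tau\,d^3\psi(w,w,v)+\tfrac12\tau^2d^4\psi(w,w,v,v).$$

By (1), $H$ has signature $(d,d)$. We have $w_{[0]}=-H(\bar u,w)$ and $w_{[1]}=H(v,w)$. Also $H(\bar u,\bar u)=H(v,v)=0$, while $H(\bar u,v)\ne0$. So $H$ has signature $(d-1,d-1)$ on $\{w_{[0]}=w_{[1]}=0\}$.

The space $E_0$ has codimension $h<d-1$ in this subspace, so it contains a vector with $H(w,w)>0$. By continuity, for small $\tau\ne0$ the conditions

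$$H^\tau(w)>0,\qquad H(v,w)=\tau^{h+1}w_{[h+2]}\ne0 \tag{7}$$

define a nonempty open subset of $E_\tau$.

Any $h+2$ of the spaces $E_\tau$ span $V$, again by Vandermonde's determinant. We can therefore choose, one vector at a time, a rational basis $e_1,\dots,e_{2d-1}$ of $V$ and distinct nonzero rationals $\tau_j$ such that $e_j\in E_{\tau_j}$ satisfies (7) with $\tau=\tau_j$. Put $\lambda_j=-1/\tau_j$.

*Step 3: the neighbouring lines.* Write points as $\bar u+tv+\sum_jx_je_j$, and define

$$\pi_j=\frac{x_j}{1+\lambda_jt+\sum_{l>j}\mu_{jl}x_l},$$

with $\mu_{jl}$ to be chosen. The fibre through $(0,x)$ is a line $(t,x+t\xi(x))$. Solving $d\pi=0$ gives

$$\xi_j(x)=\lambda_jx_j+x_j\sum_{l>j}\mu_{jl}(\lambda_l-\lambda_j)x_l+O(|x|^3).$$

Let $\Gamma(t,x)$ be the second derivative of $\psi$ with respect to $t$ along this line. By (6) and the definition of $E_{\tau_j}$,

$$\Gamma(t,0)=m(m-1)t^{2h}+O(t^{2h+1}),\qquad \partial_{x_j}\Gamma(t,0)=\bigl((1+\lambda_jt)W_{e_j}(t)\bigr)''=O(t^{h+1}).$$

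In the quadratic part of $\Gamma(0,x)$, the coefficient of $x_j^2$ is $\lambda_j^2H^{\tau_j}(e_j)>0$. The parameter $\mu_{jl}$ contributes exactly

$$2H(v,e_j)(\lambda_l-\lambda_j)\mu_{jl}x_jx_l.$$

Choose rational $\mu_{jl}$ that cancel all mixed terms. Near the origin we then have

$$\Gamma(t,x)\ge t^{2h}-C|x||t|^{h+1}+c|x|^2\ge0.$$

*Step 4: all $p$ ratios.* On the hyperplane $z_p=1$, branch on these $\pi_j$ and on $y_i,z_i$ for $d<i<p$. Extend the map to be homogeneous of degree zero. Let $u^0$ extend $\bar u$ by coordinates equal to $1$. It is regular, because the branching differentials are independent and do not involve $y_p$.

Within the hyperplane, each nearby fibre has coordinates $(t,y_p)$, and $\varphi$ is a convex function of $t$ plus $y_p$. By homogeneity there are no peaks near $u^0$. By (6) and Lemma 1, $m(u^0)=m$. Theorem 1 completes the proof. □

### 3.3. Pruning

A convergence order describes the worst single node. We now show that, for denominator branching, many nodes of one instance can be hard at once.

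For an axis-parallel box $Z\subset\mathbb R^p$, put $P_Z=\{u\in P:z\in Z\}$. A *bounding procedure* is a deterministic polynomial-time algorithm that, given $P,Z,\varepsilon$, returns $L(Z)\le\min_{P_Z}\varphi$. An *$\varepsilon$-cover* is a family of rational boxes that covers the denominator vectors of $P$, with $L(Z)\ge\varphi^*(P)-\varepsilon$ for each box. The leaves of a completed run with tolerance $\varepsilon$ form such a cover, whatever the branching rule.

**Theorem 3.** *Assume $\mathsf{NP}\ne\mathsf{coNP}$. Fix a bounding procedure, a number $0<\rho<p-1$, and a polynomial $B$. There is a sequence of instances $(P,\varepsilon)$ with $\varepsilon\to0$ such that:*

*(i) $P\subset[1/(4p^2),8]^{2p}$, and its encoding length is polynomial in $\log(1/\varepsilon)$;*

*(ii) every $\varepsilon$-cover by boxes of encoding length at most $B(\log(1/\varepsilon))$ has more than $\varepsilon^{-\rho}$ members.*

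*Proof.* Given a formula $F$, put $N=M\nu$, $\delta=2^{-N}$, and $\varepsilon=\delta\gamma/4$, where $M$ is a large constant integer.

*Step 1: a polyhedral parabola.* We use the sawtooth approximation of the square [17]. Let $\Lambda$ consist of the vectors $(a_j,b_j)_{j=2}^p$ for which there are $x_{jl}$ with

$$\sum_jb_j=1,\quad b_j\ge\frac1{2p},\quad a_j=b_j-\sum_{l=1}^N4^{-l}x_{jl},$$

$$x_{j0}=b_j,\quad 0\le x_{jl}\le\min\{2x_{j,l-1},2-2x_{j,l-1}\}.$$

For $\chi(x)=x(1-x)$ we have $4\chi(x_{j,l-1})\ge x_{jl}+\chi(x_{jl})$, with equality when $x_{jl}$ is largest possible. Telescoping shows that $a_j\ge b_j^2$ always holds, and that $a_j\le b_j^2+\delta^2$ can be achieved for every admissible $b$.

*Step 2: the instance.* For $(t,s)\in Q_F$ and $(a,b),(a',b')\in\Lambda$, set

$$z_1=1+\delta t,\qquad y_1=z_1+t+\delta s,$$

$$z_j=tb_j+(1-t)b_j',\qquad y_j=ta_j+2(1-t)a_j'\qquad(j\ge2).$$

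Let $P$ consist of these points multiplied by any $\lambda\in[1,2]$. To obtain a linear description, multiply the two bounded systems for $\Lambda$ by $t$ and $1-t$, and use the scaled variables. Then scale the whole system by $\lambda$ in the same way. Thus $P$ is an output polytope satisfying (i).

The first ratio is $1+t+\delta(s-t^2)/(1+\delta t)$. At $\lambda=1$ we have $\sum_{j\ge2}z_j=1$, so Cauchy–Schwarz gives $\sum_ja_j/z_j\ge\sum_jb_j^2/z_j\ge1$. The same holds for $a'$. The remaining ratios therefore sum to at least $2-t$, and

$$\varphi\ge3+\tfrac12\delta(s-t^2). \tag{8}$$

Let $S=z_2+\dots+z_p$ and $E=[\frac1{p-1},\frac2{p-1}]^{p-1}$. Fix $(z_2,\dots,z_p)\in E$ and $(t,s)\in Q_F$. Taking $\lambda=S$ and $b_j=b_j'=z_j/S$ gives a point of $P$ with

$$z_1=(1+\delta t)S,\qquad \varphi\le3+\delta(s-t^2)+4p^2\delta^2. \tag{9}$$

*Step 3: crossing boxes are certificates.* Call $Z$ *crossing* if $Z'=Z\cap(\mathbb R\times E)$ contains a point with $z_1\le S$ and a point with $z_1\ge(1+\delta)S$. This can be checked in polynomial time. By convexity, a crossing box has a point of $Z'$ with $z_1=(1+\delta t)S$ for each $t\in[0,1]$.

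If $F$ is satisfiable, (9) gives $L(Z)\le3+4p^2\delta^2<3+\varepsilon$ for every crossing box, once $M$ is large. A crossing box with $L(Z)\ge3+\varepsilon$ therefore certifies that $F$ is unsatisfiable. Conversely, if $F$ is unsatisfiable, (8) gives $\varphi^*(P)\ge3+2\varepsilon$. Every crossing box of an $\varepsilon$-cover is then such a certificate.

*Step 4: small covers contain crossing boxes.* Fix $(t,s)\in Q_F$. The points (9) satisfy $0\le z_1-S\le2\delta$. If $Z$ is not crossing, then either $z_1-S>0$ throughout $Z'$, or $z_1-S<2\delta$ throughout $Z'$.

The form $z_1-S$ has coefficients $\pm1$. Hence all points (9) in $Z'$ lie within $\ell_1$-distance $2\delta$ of one corner, namely the corner minimizing this form in the first case and maximizing it in the second. Their projections occupy volume at most $(2\delta)^{p-1}$ in $E$. A cover with no crossing box thus has at least $(2(p-1)\delta)^{-(p-1)}$ members. For large $M$, this exceeds $\varepsilon^{-\rho}=2^{\rho((M+6)\nu+8)}$.

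If (ii) failed for all but finitely many unsatisfiable $F$, these formulas would have certificates of polynomial length, checkable in polynomial time. This would give $\mathsf{NP}=\mathsf{coNP}$. □

### 3.4. Output-Space Algorithm

To attain the exponent $p-1$, we keep the bisection rule of [1] and tighten the numerator intervals repeatedly within each node. Such tightening is a standard device [18, 19]. What is new here is the resulting node count.

Assume $P\subset[\alpha,\beta]^{2p}$ for fixed rationals $0<\alpha<\beta$. Consider a subbox whose $y$-edges are at most $\eta$ and whose $z$-edges are at most $\delta\le\eta$. Since $\varphi$ is affine in $y$, its linearization $\ell$ at the centre satisfies

$$|\varphi-\ell|\le C_0\delta\eta \tag{10}$$

on the subbox, for a rational constant $C_0=C_0(p,\alpha,\beta)$. Put $C_1=8\beta^2/\alpha^2$.

**Bound for a box $Z$ with longest edge $\delta>0$.** If $P_Z$ is empty, return $+\infty$. Otherwise start with $Y=[\alpha,\beta]^p$ and $\eta=\beta$, and repeat the following.

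(a) Linearize $\varphi$ at the centre of $Y\times Z$. Minimize $\ell$ over $\{u\in P_Z:y\in Y\}$, obtaining $\hat u$. Set $L(Z)=\ell(\hat u)-C_0\delta\eta$.

(b) Compute the range of each $y_i$ on
$$T=\{u\in P_Z:y\in Y,\ \ell(u)\le\ell(\hat u)+2C_0\delta\eta\}.$$

(c) If $\eta\le C_1\delta$, or if some range is longer than $\eta/4$, return $L(Z)$ and $\hat u$. Otherwise round the ranges outward to multiples of $\eta/8$, intersect $Y$ with their product, and halve $\eta$.

The edges of $Y$ remain at most $\eta$. By (10) and induction, $T$ contains every minimizer of $\varphi$ on $P_Z$. Consequently, on return,

$$L(Z)\le\min_{P_Z}\varphi,\qquad \varphi(u)\le L(Z)+4C_0\delta\eta\quad\text{for all }u\in T. \tag{11}$$

The procedure solves $O(1+\log(\beta/\delta))$ linear programs. The rounding keeps their encoding lengths polynomial.

**Step 0 (initialization).** Compute the bounding box of the denominators. If it is a point, solve (EP) as a linear program and stop. Otherwise bound it, make it active, and set $U=\varphi(\hat u)$.

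**Step 1 (pruning and termination).** Delete the active boxes with $L(Z)\ge U-\varepsilon$. If none remains, return a point of value $U$.

**Step 2 (branching).** Select an active box with least $L(Z)$. Replace it by the two halves obtained by bisecting a longest edge, breaking ties by lowest index.

**Step 3 (bounding).** Bound both halves, update $U$ with the points returned, and go to Step 1.

### 3.5. Convergence of the Algorithm

The proof uses the fact that near-optimal points form an approximately monotone relation between denominators and ratios. As for monotone maps [20], large jumps can occur in only a few cells.

**Theorem 4.** *For $P\subset[\alpha,\beta]^{2p}$ and $0<\varepsilon\le1/2$, the algorithm returns an $\varepsilon$-optimal point after at most $C\varepsilon^{-(p-1)}\log(1/\varepsilon)$ bisections. The constant depends only on $p,\alpha,\beta$.*

*Proof.* Write $\varphi^*=\varphi^*(P)$. Once a box containing an optimal denominator vector is deleted, $U\le\varphi^*+\varepsilon$. This proves correctness at termination.

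Every bisected box, with its final value of $\eta$, satisfies

$$L(Z)\le\varphi^*,\qquad \theta:=4C_0\delta\eta>\varepsilon. \tag{12}$$

The first inequality follows from the selection rule if a box containing an optimum is active, and from $L(Z)<U-\varepsilon$ otherwise. The second follows from $L(Z)<U-\varepsilon$ and (11) at $\hat u$.

The boxes at a given depth are cells of one grid. Each of their edges is either an unsplit root edge or has length at least $\delta/2$. The grid thus has $O(1/\delta)$ cells in each direction. Also, $\delta$ at least halves every $p$ levels. By (12), only $O(\log(1/\varepsilon))$ levels contain bisected boxes.

Bisected boxes with $\eta\le C_1\delta$ have $\delta\ge c\sqrt\varepsilon$. Their total number is $O(\varepsilon^{-p/2})$, which is $O(\varepsilon^{-(p-1)})$.

Now fix a level and a value $\eta>C_1\delta$. By (11) and (12), each corresponding bisected box has two points of value at most $\varphi^*+\theta$ whose coordinates $y_i$ differ by more than $\eta/4$, for some $i$. Label them $u^-,u^+$ so that

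$$r_i(u^+)-r_i(u^-)\ge\frac\eta{4\beta}-\frac{\beta\delta}{\alpha^2}\ge c_1\eta,\qquad c_1=\frac1{8\beta}. \tag{13}$$

Assign the box to this index $i$. We count the boxes assigned to $i$ in one grid column parallel to the $z_i$-axis.

Let $u,u'\in P$ have values at most $\varphi^*+\theta$. Their midpoint is feasible, so

$$\sum_j\frac{(r_j-r_j')(z_j-z_j')}{z_j+z_j'}=2\varphi\Bigl(\frac{u+u'}2\Bigr)-\varphi(u)-\varphi(u')\ge-2\theta.$$

Suppose that both lie in the column, with $z_i>z_i'$ and $\Delta:=r_i'-r_i\ge c_1\eta/2$. Then

$$\frac{\Delta(z_i-z_i')}{2\beta}\le2\theta+\frac\delta{2\alpha}\sum_{j\ne i}|r_j-r_j'|.$$

The ratios are bounded, so $z_i-z_i'\le C\delta/\eta$. When $p=2$, the last sum is at most $\Delta+\theta$, because $|\varphi(u)-\varphi(u')|\le\theta$. Since $\theta\le C\delta\Delta$, we then obtain the stronger bound $z_i-z_i'\le C\delta$.

Put $h_0=C\delta$ for $p=2$ and $h_0=C\delta/\eta$ for $p\ge3$. We have shown that

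$$z_i-z_i'>h_0\quad\Longrightarrow\quad r_i>r_i'-c_1\eta/2. \tag{14}$$

List the assigned boxes in increasing order along the column and keep every $J$-th one, where $J=\lceil2h_0/\delta\rceil+2$. Consecutive kept boxes are more than $h_0$ apart. By (13) and (14), $r_i(u^+)$ increases by at least $c_1\eta/2$ from one to the next. Hence $O(1/\eta)$ boxes are kept.

The column therefore contains $O(\eta^{-1})$ assigned boxes if $p=2$, and $O(\eta^{-2})$ if $p\ge3$. Both bounds are $O(\eta^{-(p-1)})$. There are $O(\delta^{-(p-1)})$ columns, so this level and this $\eta$ contribute $O((\delta\eta)^{-(p-1)})$ boxes. By (12), summing over $\eta=\beta,\beta/2,\dots$ gives $O(\varepsilon^{-(p-1)})$ per level. Summing over the levels proves the theorem. □

## 4. An Example and a Comparison

The comparison in this section is analytical; no numerical experiments were run.

**Problem 1.** Let $X=[1,3]^p$ and $g_i(x)=h_i(x)=x_i$, so that $\varphi\equiv p$.

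Consider any method that, like [1], branches on the denominators and replaces each ratio by a convex underestimator $\psi_i$ valid on the whole numerator interval $[1,3]$. Suppose that $[z-h,z+h]$ lies in the current denominator interval, with $h\le1/10$, and let $y\in[3/2,5/2]$. Convexity gives

$$\psi_i(y,z)\le\frac12\left(\frac{y-1/2}{z-h}+\frac{y+1/2}{z+h}\right)=\frac yz-\frac{h(z/2-yh)}{z(z^2-h^2)}\le\frac yz-\frac h{36}.$$

Take $\varepsilon\le1/400$ and $h=40\varepsilon$. If $Z\cap[3/2,5/2]^p$ has an edge of length at least $80\varepsilon$, the relaxed value at its centre is below $p-\varepsilon$. Then $Z$ cannot be pruned. At least $(80\varepsilon)^{-p}$ leaves are therefore needed. The linear error estimate in [1] gives the matching upper bound $O(\varepsilon^{-p})$ for that algorithm.

For numerator branching, order $2$ is attained by a known formula. When $y\in[a,b]$, the convex underestimator of Zamora and Grossmann [18] has error

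$$\frac yz-\frac{(y+\sqrt{ab})^2}{z(\sqrt a+\sqrt b)^2}=\frac{(y-a)(b-y)}{z(\sqrt a+\sqrt b)^2}=O((b-a)^2).$$

Boxes with edges below $c\sqrt\varepsilon$ are thus never split. After the transformation $u\mapsto u/z_p$ of [2], the last ratio is linear and needs no branching. The usual grid count, as in [21], gives the last two rows of Table 1, which are included only for comparison.

*Table 1: Worst-case numbers of nodes, for fixed $p$ and outputs in a fixed positive box.*

| Branching variables | Lower bound | Nodes |
|---|---|---|
| Denominators | Relaxation of [1] | $\Theta(\varepsilon^{-p})$ |
| Denominators | Section 3.4 | $O(\varepsilon^{-(p-1)}\log(1/\varepsilon))$ |
| Denominators | Any, under the hypotheses of Theorem 3 | Exponent at least $p-1$ |
| Numerators | Underestimator of [18] | $O(\varepsilon^{-p/2})$ |
| $y_i/z_p$, $i<p$ | Underestimator of [18] | $O(\varepsilon^{-(p-1)/2})$ |

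## 5. Concluding Remarks

Under the stated complexity assumptions, the choice of branching variables sets a limit that no polynomial-time bound can pass. For rectangular denominator branching, the best convergence order is $1$ and the best node exponent is $p-1$. This is twice the exponent obtained by branching on normalized numerators.

Two cases remain open. Theorem 1 does not classify points that fail to be regular, although parts (i) and (ii) of Lemma 4 still apply there. Theorem 3 concerns axis-parallel boxes, and we do not know the optimal node exponent when the denominator space may be divided into arbitrary polytopes.
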